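\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\sqri}{sqri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}
\setlist[enumerate,1]{label={\rm(\alph*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf An Elementary Proof of the Fenchel Conjugate Calculus\\ for Set-Valued Mappings}
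\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
We give a short proof of the sum, chain, and intersection rules of Nam, Sandine, Thieu, and Yen for the Fenchel conjugate of convex set-valued mappings, under each of their qualification conditions and in both finite and infinite dimensions. The relative interior, quasi-relative interior, and polyhedral cases all follow from one induction on the number of affine constraints. This induction uses no separation theorem, no linear programming duality, and no quotient space. The interior and Banach space cases share a single application of the Hahn--Banach theorem. The proof also shows that, when one mapping is polyhedral, the quasi-relative interior condition on the graph of the other can be dropped in favor of one on its domain.\par}

\section{Introduction}

A basic task in the theory of conjugate functions, which goes back to W.~Fenchel~\cite{F}, is to compute the conjugate of a sum or a composition. Exact formulas require a qualification condition. Relative interior and polyhedral conditions in $\R^n$ are treated by R.~T.~Rockafellar in~\cite[Sections~16 and~20]{R}. For Banach spaces there is the condition of H.~Attouch and H.~Brezis~\cite{AB}. The quasi-relative interior of J.~M.~Borwein and A.~S.~Lewis~\cite{BL} was used by K.~F.~Ng and W.~Song~\cite{NS} to carry the polyhedral theory to locally convex spaces.

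In~\cite{NSTY}, N.~M.~Nam, G.~Sandine, N.~N.~Thieu, and N.~D.~Yen defined the Fenchel conjugate $F^*$ of a set-valued mapping $F$ as the support function of its graph. Their main results are the sum rule
\[
(F_1+F_2)^*(x^*,y^*)=\min\big\{F_1^*(x_1^*,y^*)+F_2^*(x_2^*,y^*)\;\big|\;x_1^*+x_2^*=x^*\big\}
\]
and the companion chain and intersection rules. Each is proved under three alternative conditions in finite dimensions and four in infinite dimensions. Related rules for coderivatives appear in~\cite{CMNS,MN,MNRT}.

The proofs in~\cite{NSTY} draw on several substantial results: Rockafellar's theorem on relative interiors of graphs, proper separation in $\R^n$, linear programming duality, the Ng--Song separation theorem, and the Attouch--Brezis theorem. The Ng--Song theorem is itself obtained by passing to a finite-dimensional quotient and applying the polyhedral separation theorem~\cite[Theorem~20.2]{R}. The self-contained account in~\cite[Section~3]{CMNS} takes several pages and relies on the structure theory of polyhedra. One can instead reduce the rules to Fenchel duality for functions, but the polyhedral duality theorems of~\cite{R,NS} rest on the same separation results.

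We prove the rules without any of these tools. The main point is that a weak form of the quasi-relative interior condition survives when a convex set is cut by the hyperplane of one constraint. The constraints can therefore be removed one at a time, each by a comparison of slopes. This settles five of the seven conditions at once. The other two need only the Hahn--Banach and Baire theorems.

Several ingredients are borrowed. The comparison of slopes is the one-dimensional step in the usual proof of the Hahn--Banach theorem. Induction on the number of inequalities is familiar from proofs of the linear Farkas lemma, such as those of V.~Komornik~\cite{K} and D.~Bartl~\cite{B}; our case distinction follows the pattern of Bartl's argument. The statement reached by the induction is a version of the classical convex Farkas lemma; compare~\cite{BG}, \cite[Theorem~21.2]{R}, and the multiplier rule in~\cite{NST}. Our contribution is its proof, in particular the passage of the qualification condition to a slice, and the direct derivation of the calculus from it. Section~\ref{s:inf} contains no new idea. It condenses the perturbation argument of~\cite{R74} and the open mapping argument of S.~M.~Robinson~\cite{Ro} and C.~Ursescu~\cite{U}; see also~\cite{Z}.

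Section~\ref{s:pre} fixes the notation. Sections~\ref{s:fin} and~\ref{s:inf} provide multipliers for finitely many constraints and for a constraint with values in a locally convex space. Section~\ref{s:calc} proves the calculus rules and compares the hypotheses with those of~\cite{NSTY}. We close with brief remarks in Section~\ref{s:end}.

\section{Basic Definitions and Preliminaries}\label{s:pre}

All vector spaces are real. The letters $X,Y,Y_1,Y_2,Z$ denote Hausdorff locally convex spaces, the zero space included, and $X^*$ is the topological dual of $X$. We put $\sup\emptyset=-\infty$ and $\infty+(-\infty)=\infty$. A set is \emph{polyhedral} if it is the solution set of finitely many inequalities $g_j\le0$ with $g_j$ continuous and affine.

A mapping $F\colon X\tto Y$ has graph $\gph F=\{(x,y)\mid y\in F(x)\}$. The projections of the graph to $X$ and $Y$ are $\dom F$ and $\rge F$. We call $F$ \emph{convex}, \emph{closed}, or \emph{polyhedral} when its graph has that property. With $\sigma_\Omega(x^*)=\sup_{x\in\Omega}\la x^*,x\ra$, the \emph{Fenchel conjugate} of $F$ is $F^*=\sigma_{\gph F}$, that is,
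\[
F^*(x^*,y^*)=\sup\big\{\la x^*,x\ra+\la y^*,y\ra\;\big|\;y\in F(x)\big\}.
\]

Let $\Omega\subset X$ be convex, and write $\cone\Omega=\{tx\mid t\ge0,\ x\in\Omega\}$. A point $\hat x\in\Omega$ lies in the \emph{quasi-relative interior} $\qri\Omega$ if the closure of $\cone(\Omega-\hat x)$ is a linear subspace. It lies in the \emph{strong quasi-relative interior} $\sqri\Omega$ if this cone is itself a closed subspace. In $\R^n$ we have $\ri\Omega\subset\qri\Omega$, because at a relative interior point the cone is the subspace parallel to the affine hull. A linear functional that is nonnegative on a subspace vanishes there. Hence, for $\hat x\in\qri\Omega$ and $u^*\in X^*$,
\begin{equation}\label{qri}
\la u^*,x-\hat x\ra\ge0\ \text{ for all }x\in\Omega
\quad\Longrightarrow\quad
\la u^*,x-\hat x\ra=0\ \text{ for all }x\in\Omega.
\end{equation}

We use three textbook facts, and only in Section~\ref{s:inf}; see~\cite[Chapters~2 and~3]{Ru}.
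\begin{itemize}[itemsep=0pt]
\item \emph{Separation.} If a convex set $M$ in a topological vector space has nonempty interior and $0\notin M$, then some continuous linear functional is nonnegative on $M$ and positive on $\inte M$.
\item \emph{Extension.} A continuous linear functional on a subspace of $X$ extends to an element of $X^*$.
\item \emph{Baire's theorem.} If a Banach space is a countable union of closed sets, then one of them has an interior point.
\end{itemize}

\section{Multiplier Rules: Finitely Many Constraints}\label{s:fin}

In this section $C$ is a convex subset of a vector space $E$, with no topology, and $f\colon C\to\R$ is a convex function. We start with a single equation.

\begin{lemma}\label{one}
Let $g\colon E\to\R$ be affine and take both positive and negative values on $C$. If $f\ge0$ on $\{x\in C\mid g(x)=0\}$, then $f+\lambda g\ge0$ on $C$ for some $\lambda\in\R$.
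\end{lemma}

\begin{proof}
Let $p,q\in C$ satisfy $g(p)>0>g(q)$. The function $g$ vanishes at the convex combination $\big(g(p)q-g(q)p\big)/\big(g(p)-g(q)\big)$, so $f$ is nonnegative there. By convexity $g(p)f(q)-g(q)f(p)\ge0$, that is,
\[
-\frac{f(p)}{g(p)}\le-\frac{f(q)}{g(q)}.
\]
Take for $\lambda$ the supremum of the left-hand side over all such $p$.
\end{proof}

The next condition is the one that can be carried through an induction.

\begin{definition}
Let $g_1,\dots,g_m\colon E\to\R$ be affine. A point $a\in C$ is \emph{regular} for $(C;g_1,\dots,g_m)$ if $g_j(a)\le0$ for all $j$, and every linear combination $h$ of $g_1,\dots,g_m$ with $h\ge0$ on $C$ and $h(a)=0$ vanishes on $C$.
\end{definition}

The following theorem is the core of the paper.

\begin{theorem}\label{farkas}
Suppose that $(C;g_1,\dots,g_m)$ has a regular point $a$, and that $f(x)\ge0$ whenever $x\in C$ and $g_j(x)\le0$ for all $j$. Then there are $\lambda_1,\dots,\lambda_m\ge0$ such that
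\[
f+\lambda_1g_1+\dots+\lambda_mg_m\ge0\quad\text{on }C.
\]
\end{theorem}

\begin{proof}
We use induction on $m$, for all $C$ and $f$ simultaneously. The case $m=0$ is trivial. Let $m\ge1$ and
\[
S=\{x\in C\mid g_j(x)\le0\ \text{ for }j<m\}.
\]
If $f\ge0$ on $S$, apply the induction hypothesis to $(C;g_1,\dots,g_{m-1})$ and take $\lambda_m=0$. Otherwise choose $p\in S$ with $f(p)<0$. Then $g_m(p)>0\ge g_m(a)$, so $g_m$ vanishes at a point $b=(1-t)a+tp\in S$ with $0\le t<1$.

The point $b$ is regular for $(C;g_1,\dots,g_m)$, since an affine function that is nonnegative on $C$ and vanishes at $b$ must vanish at $a$. As $g_m(b)=0<g_m(p)$, regularity forces $g_m$ to take a negative value on $C$. Thus Lemma~\ref{one} is available for $g=g_m$.

Put $C'=\{x\in C\mid g_m(x)=0\}$. We claim that $b$ is regular for $(C';g_1,\dots,g_{m-1})$. Let $h$ be a linear combination of $g_1,\dots,g_{m-1}$ with $h\ge0$ on $C'$ and $h(b)=0$. Lemma~\ref{one} gives $\mu\in\R$ with $h+\mu g_m\ge0$ on $C$. This function vanishes at $b$, hence on all of $C$. So $h=0$ on $C'$, as claimed.

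The induction hypothesis now gives $\lambda_1,\dots,\lambda_{m-1}\ge0$ with $f+\sum_{j<m}\lambda_jg_j\ge0$ on $C'$. Lemma~\ref{one} then gives $\lambda_m\in\R$ with $f+\sum_{j\le m}\lambda_jg_j\ge0$ on $C$. Evaluating at $p\in S$, we get $\lambda_mg_m(p)\ge-f(p)>0$, so $\lambda_m>0$.
\end{proof}

\section{Multiplier Rules: Constraints in Locally Convex Spaces}\label{s:inf}

We now turn to a constraint $Tc=0$, where $T\colon E\to X$ is linear. As before, $C\subset E$ and $f\colon C\to\R$ are convex. The first lemma produces a continuous multiplier.

\begin{lemma}\label{mult}
Suppose that $f\ge0$ on $C\cap\ker T$. Let $V\subset X$ be a subspace containing $T(C)$. Suppose that $f$ is bounded above on a set $K\subset C$ such that $T(K)$ is a neighborhood of $0$ in $V$. Then there is $u^*\in X^*$ with $\la u^*,Tc\ra\le f(c)$ for all $c\in C$.
\end{lemma}

\begin{proof}
Choose $r>0$ with $f\le r$ on $K$. The convex set
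\[
M=\{(Tc,t)\mid c\in C,\ t>f(c)\}\subset V\times\R
\]
omits the origin and contains $T(K)\times(r,\infty)$. By separation, some continuous functional $(v,t)\mapsto\beta t-\la u^*,v\ra$ on $V\times\R$ is nonnegative on $M$ and positive at the interior point $(0,r+1)$. Thus $\beta>0$, and we may assume $\beta=1$. Let $t\downarrow f(c)$ and extend $u^*$ to $X$.
\end{proof}

In Banach spaces the required neighborhood comes from completeness.

\begin{lemma}\label{open}
Let $E$ and $X$ be Banach spaces, $T$ continuous, $V\subset X$ a closed subspace, and $K\subset E$ a closed bounded convex set with $T(K)\subset V$. Suppose that for each $v\in V$ we have $tv\in T(K)$ for all sufficiently small $t>0$. Then $T(K)$ is a neighborhood of $0$ in $V$.
\end{lemma}

\begin{proof}
The set $D=\overline{T(K)}\cap\big(-\overline{T(K)}\big)$ is closed, convex, and symmetric, and $V=\bigcup_{n\ge1}nD$. By Baire's theorem $D$ contains a ball of $V$. By symmetry and convexity it contains such a ball $U$ centered at $0$. Hence $U\subset T(K)+\frac12U$.

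Given $u_0\in U$, choose successively $c_j\in K$ and $u_j\in U$ with $u_{j-1}=Tc_j+\frac12u_j$. Since $K$ is closed, bounded, and convex, the series $\sum_{j\ge1}2^{-j}c_j$ converges to a point $c\in K$. Passing to the limit in
\[
\tfrac12u_0=\sum_{j=1}^k2^{-j}Tc_j+2^{-k-1}u_k
\]
gives $\frac12u_0=Tc$. Thus $\frac12U\subset T(K)$.
\end{proof}

\section{Calculus Rules in Finite and Infinite Dimensions}\label{s:calc}

The three rules are special cases of one formula, for the mapping $x\mapsto F_1(x)\times F_2(x)$. The graph of this mapping already occurs as an auxiliary set in~\cite{NSTY}. We first collect the qualification conditions.

\begin{definition}\label{qual}
A pair of convex mappings $F_1\colon X\tto Y_1$ and $F_2\colon X\tto Y_2$ is \emph{qualified} if, possibly after interchanging the two mappings, one of the following holds:
\begin{enumerate}
\item $X=\R^n$ and $\ri(\dom F_1)\cap\ri(\dom F_2)\ne\emptyset$.
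\item $F_2$ is polyhedral and $\qri(\dom F_1)\cap\dom F_2\ne\emptyset$.
\item $F_1$ and $F_2$ are polyhedral and $\dom F_1\cap\dom F_2\ne\emptyset$.
\item $\inte(\gph F_1)\ne\emptyset$ and $\inte(\dom F_1)\cap\dom F_2\ne\emptyset$.
\item $X,Y_1,Y_2$ are Banach spaces, $F_1$ and $F_2$ are closed, and $0\in\sqri(\dom F_1-\dom F_2)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{main}
Given $F_i\colon X\tto Y_i$ for $i=1,2$, put $H(x)=F_1(x)\times F_2(x)$. For all $(x^*,y_1^*,y_2^*)\in X^*\times Y_1^*\times Y_2^*$,
\begin{equation}\label{prod}
H^*(x^*,y_1^*,y_2^*)\le\inf\big\{F_1^*(x_1^*,y_1^*)+F_2^*(x_2^*,y_2^*)\;\big|\;x_1^*+x_2^*=x^*\big\}.
\end{equation}
If the pair $(F_1,F_2)$ is qualified, then equality holds, and the infimum is attained whenever it is finite.
\end{theorem}

\begin{proof}
Inequality~\eqref{prod} follows by writing $\la x^*,x\ra=\la x_1^*,x\ra+\la x_2^*,x\ra$ in the definition of $H^*$.

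Let the pair be qualified. The assertion is symmetric in $F_1$ and $F_2$, so we may assume that one of (a)--(e) holds as written. Take $\hat x$ in the intersection named in that condition; under (e), take any $\hat x\in\dom F_1\cap\dom F_2$. Choose $\hat y_i\in F_i(\hat x)$. Let $\alpha$ be the left-hand side of~\eqref{prod}. Then $\alpha>-\infty$, and there is nothing to prove if $\alpha=\infty$. So let $\alpha\in\R$. We must find $x_1^*,x_2^*\in X^*$ with $x_1^*+x_2^*=x^*$ and
\begin{equation}\label{goal}
F_1^*(x_1^*,y_1^*)+F_2^*(x_2^*,y_2^*)\le\alpha.
\end{equation}
By the definition of $\alpha$, the affine function
\[
\varphi(x,y_1,y_2)=\alpha-\la x^*,x\ra-\la y_1^*,y_1\ra-\la y_2^*,y_2\ra
\]
is nonnegative on $\gph H$.

\medskip\noindent\emph{Conditions {\rm(b)} and {\rm(c)}.}
Describe $\gph F_2$ by continuous affine inequalities $g_j(x,y_2)\le0$, $j=1,\dots,m$, and regard the $g_j$ as functions on $E=X\times Y_1\times Y_2$. Put $\Omega=(\gph F_1)\times Y_2$ and $a=(\hat x,\hat y_1,\hat y_2)$. We claim that some nonnegative combination $h$ of the $g_j$ satisfies
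\begin{equation}\label{claim}
\varphi+h\ge0\quad\text{on }\Omega.
\end{equation}

Under (b), consider a linear combination of the $g_j$ that is nonnegative on $\Omega$ and vanishes at $a$. It cannot depend on the free variable $y_2$, so it has the form $\la u^*,x-\hat x\ra$. By~\eqref{qri} for $\dom F_1$, it vanishes on $\Omega$. Thus $a$ is regular, and Theorem~\ref{farkas} with $C=\Omega$ gives~\eqref{claim}.

Under (c), apply Theorem~\ref{farkas} with $C=E$ and the inequalities describing both graphs. Here $a$ is regular because a nonnegative affine function on $E$ is constant. The terms coming from $\gph F_1$ are nonpositive on $\Omega$, and dropping them gives~\eqref{claim}.

Now write $h=\la x_2^*,x\ra+\la v^*,y_2\ra-\beta$ and put $x_1^*=x^*-x_2^*$. Since $y_2$ is free in~\eqref{claim}, we have $v^*=y_2^*$, and~\eqref{claim} says that $F_1^*(x_1^*,y_1^*)\le\alpha-\beta$. Since $h\le0$ on $\gph F_2$, we also have $F_2^*(x_2^*,y_2^*)\le\beta$. This proves~\eqref{goal}.

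\medskip\noindent\emph{Conditions {\rm(a)}, {\rm(d)}, and {\rm(e)}.}
Put $C=\gph F_1\times\gph F_2$ and $a=(\hat x,\hat y_1,\hat x,\hat y_2)$. For $c=(x_1,y_1,x_2,y_2)$ let
\[
Tc=x_1-x_2,\qquad f(c)=\varphi(x_2,y_1,y_2).
\]
Then $f\ge0$ on $C\cap\ker T$. It suffices to find $u^*\in X^*$ with $\la u^*,Tc\ra\le f(c)$ on $C$. Indeed, this inequality reads
\[
\big(\la u^*,x_1\ra+\la y_1^*,y_1\ra\big)+\big(\la x^*-u^*,x_2\ra+\la y_2^*,y_2\ra\big)\le\alpha,
\]
and taking suprema over the two graphs gives~\eqref{goal} with $x_1^*=u^*$.

Under (a), write $Tc=0$ as the $2n$ inequalities $\pm(Tc)_j\le0$. Suppose that a linear combination $\la w^*,x_1-x_2\ra$ of these functions is nonnegative on $C$. Setting $x_2=\hat x$, and then $x_1=\hat x$, we see from~\eqref{qri} that $w^*$ equals $\la w^*,\hat x\ra$ on both domains. So the combination vanishes on $C$. Thus $a$ is regular, and Theorem~\ref{farkas} supplies $u^*$.

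Under (d), choose $(x_0,y_0)$ and a neighborhood $U$ of $0$ in $X$ with $(x_0+U)\times\{y_0\}\subset\gph F_1$. Since $\hat x\in\inte(\dom F_1)$, we can write $\hat x=tx_0+(1-t)x'$ with $0<t<1$ and $x'\in\dom F_1$. Pick $y'\in F_1(x')$ and put $\bar y=ty_0+(1-t)y'$. By convexity,
\[
K=\{(\hat x+tu,\bar y,\hat x,\hat y_2)\mid u\in U\}\subset C.
\]
The function $f$ is constant on $K$, and $T(K)=tU$. Lemma~\ref{mult} with $V=X$ supplies $u^*$.

Under (e), the set $V=\cone T(C)=\cone(\dom F_1-\dom F_2)$ is a closed subspace. Let $K=\{c\in C\mid\|c-a\|\le1\}$. For $c\in C$ and small $t>0$, the point $a+t(c-a)$ lies in $K$ and has image $tTc$. By Lemma~\ref{open}, $T(K)$ is a neighborhood of $0$ in $V$. The continuous affine function $f$ is bounded on $K$, so Lemma~\ref{mult} supplies $u^*$.
\end{proof}

The sum rule is obtained by using the same functional on both values.

\begin{corollary}\label{sum}
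For $F_1,F_2\colon X\tto Y$ and $(x^*,y^*)\in X^*\times Y^*$,
\[
(F_1+F_2)^*(x^*,y^*)\le\inf\big\{F_1^*(x_1^*,y^*)+F_2^*(x_2^*,y^*)\;\big|\;x_1^*+x_2^*=x^*\big\}.
\]
If $(F_1,F_2)$ is qualified, then equality holds, and the infimum is attained whenever it is finite.
\end{corollary}

\begin{proof}
The left-hand side is $H^*(x^*,y^*,y^*)$.
\end{proof}

For the chain rule we use the inverse mapping $F^{-1}(y)=\{x\mid y\in F(x)\}$, whose domain is $\rge F$.

\begin{corollary}\label{chain}
For $F\colon X\tto Y$, $G\colon Y\tto Z$, and $(x^*,z^*)\in X^*\times Z^*$,
\[
(G\circ F)^*(x^*,z^*)\le\inf\big\{F^*(x^*,v^*)+G^*(-v^*,z^*)\;\big|\;v^*\in Y^*\big\}.
\]
If $(F^{-1},G)$ is qualified, then equality holds, and the infimum is attained whenever it is finite.
\end{corollary}

\begin{proof}
For $H(y)=F^{-1}(y)\times G(y)$ the left-hand side is $H^*(0,x^*,z^*)$. Moreover, $(F^{-1})^*(v^*,x^*)=F^*(x^*,v^*)$.
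\end{proof}

Finally, call two convex sets $\Omega_1,\Omega_2\subset X$ \emph{qualified} if the mappings $X\tto\{0\}$ with graphs $\Omega_i\times\{0\}$ form a qualified pair. This means that Definition~\ref{qual} holds with $\Omega_i$ in the role of both the domain and the graph of $F_i$.

\begin{corollary}\label{inter}
For $\Omega_1,\Omega_2\subset X$ and $x^*\in X^*$,
\[
\sigma_{\Omega_1\cap\Omega_2}(x^*)\le\inf\big\{\sigma_{\Omega_1}(x_1^*)+\sigma_{\Omega_2}(x_2^*)\;\big|\;x_1^*+x_2^*=x^*\big\}.
\]
If the sets are qualified, then equality holds, and the infimum is attained whenever it is finite. In particular, if $F_1,F_2\colon X\tto Y$ have qualified graphs, then $(F_1\cap F_2)^*$ is the infimal convolution of $F_1^*$ and $F_2^*$, and the infimum is attained wherever it is finite.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} with $Y_1=Y_2=\{0\}$. For the last assertion take $\Omega_i=\gph F_i\subset X\times Y$.
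\end{proof}

\begin{remark}
In the numbering of the arXiv version of~\cite{NSTY}, Corollary~\ref{sum} gives Theorems~4.4 and~5.2, Corollary~\ref{chain} gives Theorems~4.6 and~5.3, and Corollary~\ref{inter} gives Theorems~4.2, 4.7, 5.1, and~5.4. The finite-dimensional conditions (a), (b), (c) there imply our (a), (b), (c). The infinite-dimensional conditions (a), (b), (c), (d) there imply our (d), (b), (c), (e), respectively.

Only Theorem~5.3(b) needs a word, since it is stated in terms of a graph. If $(\hat y,\hat z)\in\qri(\gph G)$, let $L$ be the subspace obtained by closing $\cone(\gph G-(\hat y,\hat z))$. The closure of $\cone(\dom G-\hat y)$ equals the closure of the projection of $L$ to $Y$, so $\hat y\in\qri(\dom G)$. The same argument applies to $F^{-1}$.

Our condition (b) is strictly weaker than the graph condition of~\cite{NSTY}. For example, let $F_1(x)$ be, for every $x$, the set of finitely supported nonnegative sequences in $\ell^2$. Then (b) holds for every polyhedral $F_2$ with nonempty graph. On the other hand, $\qri(\gph F_1)=\emptyset$: at any point of the graph, a vanishing coordinate of the sequence violates~\eqref{qri}.
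\end{remark}

\begin{remark}
We read three statements of~\cite{NSTY} as their proofs require. First, the mappings in Theorem~5.4 are convex.

Second, the relative interior in Theorem~4.7(b) belongs on the graph that is not assumed polyhedral. To see that this is needed, take as graphs the disc $x^2+(y-1)^2\le1$ and the line $y=0$. At $(1,0)$ the infimal convolution is $\inf_v\big(\sqrt{1+v^2}+v\big)=0$, which is not attained.

Third, in Theorem~5.3(d) the space $Z$ is also a Banach space, as the proof there assumes. This cannot be omitted. Let $\ell$ be a discontinuous linear functional on a Banach space $Y$, and let $Z$ be $Y$ with the norm $\|y\|+|\ell(y)|$. Put $F(x)=\{0\}$ for $x\in\R$ and $G(y)=\{y\}$. Both graphs are closed and convex, $\rge F-\dom G=Y$, and $\ell\in Z^*$. Yet $(G\circ F)^*(0,\ell)=0$, whereas $G^*(-v^*,\ell)=\infty$ for every $v^*\in Y^*$.
\end{remark}

\section{Concluding Remarks}\label{s:end}

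The sum, chain, and intersection rules are instances of the single formula in Theorem~\ref{main}. Under the relative interior, quasi-relative interior, and polyhedral conditions, that formula follows from Lemma~\ref{one} and a finite induction. No extension of functionals is involved, since the multiplier is a finite combination of the given constraints and is therefore continuous. Separation is used only once, for the interior and Banach space conditions, and completeness of the spaces only in Lemma~\ref{open}.

The coderivative and subdifferential formulas in~\cite[Section~6]{NSTY} are deduced there from the conjugate rules and the equality case of the Fenchel--Young inequality. They can therefore be based on the present proof as well.

\end{document}
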